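\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf Single-sample equilibrium seeking in monotone games:\\
consistency under ergodic data and\\ sample-average accuracy at regular equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing platforms observe a serially dependent demand, and they can test each realization at one price profile only. We ask what this costs in a merely monotone stochastic generalized Nash equilibrium problem with compact action sets and a known bound on the dual variables. We give a distributed algorithm that evaluates one sample per iteration and stores three vectors per agent. It approaches the set of variational equilibria almost surely for every stationary ergodic data process, under continuity and a first moment condition. If the samples are smooth, their averages converge at some unknown polynomial rate and an error bound holds, it converges to one equilibrium at nearly that rate. If the equilibrium is also regular, the average action agrees to first order, in probability, with the equilibrium of the game built from all past samples. This gives the limit law of sample average approximation without independence, strict complementarity or a stable Jacobian. For the last two results, the tested actions may leave the action sets by a vanishing amount. We also prove that no algorithm converges to a single equilibrium for all ergodic data.
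\end{abstract}

\section{Introduction}
Ride-hailing platforms set prices under a common regulation and an uncertain demand. Fabiani and Franci \cite{ff} model this competition as a stochastic generalized Nash equilibrium problem (SGNEP). Earlier distributed methods for merely monotone SGNEPs average a growing batch of samples at each iteration \cite{fg}. Building on \cite{kns}, they replace the batch by one independent sample and add a vanishing Tikhonov term.

This leaves open what is lost by using one sample at a time. The natural benchmark is \emph{sample average approximation} (SAA), in which a central unit stores all $k$ samples and solves the averaged game exactly. SAA is consistent whenever a uniform law of large numbers holds. At a regular equilibrium its error has the order of the sample mean, and its limit law is known even when it is not Gaussian \cite{kr}. The Tikhonov scheme has neither property. Its regularization weight is $k^{-b}$ with $b<1/2$, which in general leaves a bias above the statistical error, and it can fail under dependent demand (\S\ref{sec:ex}).

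Other recursive methods recover parts of the benchmark. For conditionally unbiased samples, the best anytime last-iterate bound that we know for a single-sample, single-loop method is a residual of order $k^{-1/4}$; two evaluations per sample give $k^{-1/2}$ \cite{ka}. Multi-loop methods have nearly optimal residual complexity \cite{al}. These results do not identify a limit law. Polyak--Ruppert averaging \cite{pj} attains the law of SAA, and it has been extended to constrained optimization \cite{dr} and to variational inequalities \cite{ddj}. These extensions need independent samples, strict complementarity, and strong monotonicity along the active manifold. Purely imaginary eigenvalues are treated in \cite{mou} for linear equations, and two evaluations per sample give efficiency in strongly convex minimization \cite{root}. For dependent data, the available rates rely on mixing \cite{emd,bez} or on strong monotonicity \cite{cyob}. Table~\ref{tab} gives a comparison.

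\begin{table}[b]
\centering\footnotesize
\begin{tabular}{lcccc}
\toprule
 & \cite{ff} & \cite[\S2]{ka} & \cite{ddj} & Alg.~\ref{alg}\\
\midrule
Mere monotonicity & yes & yes & no & yes\\
Ergodic data & no & no & no & yes\\
Limit law of SAA & no & no & with SC & yes\\
\bottomrule
\end{tabular}
\caption{Scope of the guarantees for single-sample methods. SC is strict complementarity. The last row concerns smooth problems with a regular solution.}\label{tab}
\end{table}

We show that one distributed recursion has both properties of SAA. We consider monotone games with compact action sets and a known dual bound, and our contributions are the following.
\begin{itemize}
\item The algorithm approaches the equilibrium set almost surely (a.s.) for every stationary ergodic process with continuous, integrable sample maps. It needs no mixing rate, variance or Lipschitz constant (Theorem~\ref{th1}).
\item Suppose that the samples are smooth, that their centered sums grow like $k^H$ for an unknown $H<1$, and that an error bound holds. The same algorithm converges to one equilibrium at rate $k^{H-1+o(1)}$. At a regular equilibrium, the average action is within $o_\PP(k^{H-1})$ of the SAA solution (Theorem~\ref{th2}). To our knowledge, such an equivalence without strict complementarity is new for first-order single-sample recursions, even for one agent with independent data.
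\item If only ergodicity is assumed, no algorithm can guarantee convergence to a single equilibrium (Theorem~\ref{th3}).
\end{itemize}

\subsection{Notation and Preliminaries}
\paragraph{Notation} $\|\cdot\|$ is the Euclidean or induced norm. For a function, $\|\cdot\|_\infty$ is the supremum of its norm and $\nabla$ is its Jacobian. Minima of vectors are componentwise. The positive constants $c,C$ may change from line to line.

\paragraph{Operator theory} A point $u^*\in K$ solves $\mathrm{VI}(K,A)$ if $\ip{A(u^*)}{u-u^*}\ge0$ for all $u\in K$, that is, if $u^*=\proj_K(u^*-A(u^*))$. If $K$ is nonempty, compact and convex and $A$ is continuous, the solution set is nonempty and compact. It is convex if $A$ is also monotone \cite{fp}.

\paragraph{Stochastic setting} We write $\Rightarrow$ for convergence in law, and $X_k=o_\PP(a_k)$ if $X_k/a_k\to0$ in probability.

\section{Ride-hailing firms under dependent demand}\label{sec:app}
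In the model of \cite{ff}, each firm chooses a price in each area $l$, and a regulator caps the average price in that area. Profits are polynomial in the prices $x$ and affine in the normalized numbers of potential riders $\xi_l$. The sampled pseudogradient in period $k$ is therefore
\begin{equation}\label{eq:ride}
\hat F(x,\xi^k)=F^0(x)+\textstyle\sum_l\xi_l^kF^l(x),
\end{equation}
with polynomial maps $F^0,F^l$.

Weather and commuting habits make successive demands dependent, possibly over long periods. Our first assumption on the data will hold for \eqref{eq:ride} as soon as the demand is stationary, ergodic and integrable. The second will hold if the demand is also bounded and $\mathrm{Var}(\sum_{j\le k}\xi^j_l)=O(k^{2H})$ for some $H\in(1/2,1)$, by the maximal inequality of \cite{mor}. Convexity and monotonicity are hypotheses on the game, as in \cite{ff}; we do not claim them for all market parameters.

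\section{Stochastic generalized Nash equilibrium problem}
Agent $i\in\{1,\dots,N\}$ solves
\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i}\JJ_i(x_i,x_{-i})\quad\text{s.t.}\quad g(x)\coloneqq\textstyle\sum_jg_j(x_j)\le0,
\end{equation}
where $\JJ_i$ is an expected cost and $g_j:\RR^{n_j}\to\RR^m$. Let $\Omega=\prod_i\Omega_i$, $\mc X=\{x\in\Omega:g(x)\le0\}$ and $\FF=\col((\nabla_{x_i}\JJ_i)_i)$.

\begin{assumption}[Monotone game]\label{a1}
Each $\Omega_i$ is compact and convex, and each $\JJ_i(\cdot,x_{-i})$ is convex and differentiable. Each $g_i$ is convex and $C^1$, and $g(\tilde x)<0$ for some $\tilde x\in\Omega$. The map $\FF$ is monotone on $\Omega$.\fin
\end{assumption}

The solutions of $\mathrm{VI}(\mc X,\FF)$ are the variational equilibria (v-SGNE) of \eqref{eq:game}, and we denote their set by $\mc X^*$. Fix a margin $\rho\ge0$, and let $\Omega^\rho$ be the product of the closed $\rho$-neighborhoods of the sets $\Omega_i$.

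\begin{assumption}[Ergodic data]\label{a2}
The process $(\xi^k)_{k\ge1}$ is stationary and ergodic. The map $\hat F(x,\xi)$ is measurable in $\xi$ and continuous in $x\in\Omega^\rho$. Moreover, $\EE\|\hat F(\cdot,\xi^1)\|_\infty<\infty$ and $\FF=\EE\hat F(\cdot,\xi^1)$.\fin
\end{assumption}

Define the functions
\[
Z_j=\hat F(\cdot,\xi^j)-\FF,\qquad S_k=\textstyle\sum_{j\le k}Z_j .
\]
An \emph{SAA solution} is any solution $\hat x^k$ of $\mathrm{VI}(\mc X,\FF+S_k/k)$. The sample maps need not be monotone.

The next two assumptions are used only for rates.

\begin{assumption}[Smoothness and averaging rate]\label{a3}
We have $\rho>0$ and $g_i\in C^3$. The Jacobian of $\hat F(\cdot,\xi)$ is bounded and Lipschitz on $\Omega^\rho$, uniformly in $\xi$. For some $H\in(0,1)$,
\begin{equation}\label{eq:H}
\EE\max_{j\le k}\|S_j\|_\infty\le Ck^H\quad\text{for all }k.
\end{equation}
None of these constants is used by the algorithm.\fin
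\end{assumption}

For such smooth maps, i.i.d.\ samples with finite variance satisfy \eqref{eq:H} with $H=1/2$, by Doob's inequality and the entropy bound for Lipschitz parametric classes \cite{vw}.

For a vector $w$, the \emph{tilted game} has pseudogradient $\FF+w$. Its Karush--Kuhn--Tucker (KKT) pairs form the zero set $\mc Z_w\subset\Omega\times\RR^m_{\ge0}$ of
\begin{align*}
\mc R_w(x,\lambda)={}&\|x-\proj_\Omega(x-\FF(x)-w-\nabla g(x)^\top\lambda)\|\\
&+\|\min\{\lambda,-g(x)\}\|.
\end{align*}
By Slater's condition, their first components are exactly the v-SGNE of the tilted game. Every KKT pair satisfies
\begin{equation}\label{eq:sl}
-\lambda^\top g(\tilde x)\le\ip{\FF(x)+w}{\tilde x-x},
\end{equation}
so $\mc Z_w$ is bounded, uniformly for bounded $w$.

\begin{assumption}[Error bound]\label{a4}
There are $\kappa>0$ and a neighborhood $\mc N$ of $\mc Z_0$ in $\Omega\times\RR^m_{\ge0}$ such that
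\begin{equation}\label{eq:eb}
\dist((x,\lambda),\mc Z_w)\le\kappa\mc R_w(x,\lambda)\quad\text{on }\mc N
\end{equation}
for $w=0$.\fin
\end{assumption}

This holds in every game with affine $\FF$ and $g$ and polyhedral $\Omega$ \cite{rob81}. We call the equilibrium \emph{regular} if, for all small $w$, \eqref{eq:eb} holds with the same $\kappa$ and $\mc N$ and the tilted game has a unique v-SGNE $\sigma(w)$. We then write $x^*=\sigma(0)$. By compactness, $\mc Z_{w'}\subset\mc N$ for small $w'$. Applying \eqref{eq:eb} at a point of $\mc Z_{w'}$ shows that $\sigma$ is $\kappa$-Lipschitz near $0$.

For smooth games, regularity follows from Robinson's strong regularity of the KKT system \cite{rob80}. It allows active constraints with zero multipliers, and Jacobians with purely imaginary eigenvalues.

\section{Distributed anchored averaging}
The agents communicate over a graph with Laplacian $L$, which acts blockwise. As in \cite{yp,ff}, agent $i$ keeps a multiplier copy $\lambda_i$ and an auxiliary variable $z_i$. Let $u_i=(x_i,z_i,\lambda_i)$ and
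\[
\hat A_i(u,\xi)=\begin{bmatrix}\hat F_i(x,\xi)+\nabla g_i(x_i)^\top\lambda_i\\(L\lambda)_i\\-g_i(x_i)-(Lz)_i\end{bmatrix}.
\]
Set $K_i=\Omega_i\times[-\Lambda,\Lambda]^m\times[0,\Lambda]^m$, except that we fix $z_1=0$, and let $K=\prod_iK_i$. The mean $A=\EE\hat A(\cdot,\xi^1)$ is monotone on $K$, because it is the sum of $\FF$ and the saddle operator of $\sum_i\lambda_i^\top g_i(x_i)+\lambda^\top Lz$. We regard $w$, $Z_j$ and $S_k$ as acting on the $x$-blocks. We denote by $U_w$ the solution set of $\mathrm{VI}(K,A+w)$.

Suppose that the graph is undirected and connected, and put $\mu_i=-g_i(x_i)-(Lz)_i$, so that $\sum_i\mu_i=-g(x)$. If $\Lambda=\infty$, the conditions on $z_2,\dots,z_N$ give $L\lambda=0$. The solutions are then the points for which
\begin{equation}\label{eq:ext}
\lambda_1=\dots=\lambda_N,\quad(x,\lambda_1)\in\mc Z_w,\quad\mu_i\ge0\ \ \forall i.
\end{equation}
Given a KKT pair, any splitting of $-g(x)$ into vectors $\mu_i\ge0$ determines a unique $z$ with $z_1=0$. Hence the set \eqref{eq:ext} is nonempty and compact, and \eqref{eq:sl} gives a bound for it.

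\begin{assumption}[Graph and dual bound]\label{a5}
The graph is undirected and connected. At every point satisfying \eqref{eq:ext} with $w=0$, all entries of $z$ and $\lambda$ are smaller than $\Lambda<\infty$ in absolute value.\fin
\end{assumption}

Below, $\mc W=\{0\}$ in general. If the equilibrium is regular, $\mc W$ is a sufficiently small ball of tilts centered at $0$.

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold.
\begin{enumerate}
\item[(i)] For all small $w$, every point of $U_w$ satisfies \eqref{eq:ext}.
\item[(ii)] Under Assumption \ref{a4}, there are $C,\delta>0$ such that
\[
\dist(u,U_w)\le C\|u-\proj_K(u-A(u)-w)\|
\]
for all $w\in\mc W$ and $u\in K$ with $\dist(u,U_0)\le\delta$.\fin
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A point at which the bounds $\pm\Lambda$ are inactive belongs to $U_w$ if and only if it satisfies \eqref{eq:ext}. The convex set $U_0$ contains such points, so they are dense in it. Since \eqref{eq:ext} is a closed condition, all of $U_0$ satisfies it, and the bounds are inactive on $U_0$. By compactness, $U_w$ lies in any given neighborhood of $U_0$ when $w$ is small.

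(ii) Let $\varrho$ be the norm on the right. For small $\delta$ and $\mc W$, it is small, and the bounds $\pm\Lambda$ are inactive in the projection. The $z$-blocks give $\lambda_i-\lambda_1=O(\varrho)$. The $\lambda$-blocks then give $\min\{\lambda_1,\mu_i\}=O(\varrho)$. Thus $\mu_i\ge-C\varrho$, and in each component either $\lambda_1$ or all the $\mu_i$ are $O(\varrho)$. Together with the $x$-blocks, this gives $\mc R_w(x,\lambda_1)=O(\varrho)$. By \eqref{eq:eb}, some $(x',\lambda')\in\mc Z_w$ is within $O(\varrho)$ of $(x,\lambda_1)$.

In each component, rescale the positive parts of the $\mu_i$ so that they sum to $-g(x')$, using equal shares if they all vanish. The resulting $\mu_i'\ge0$ satisfy $\mu_i'-\mu_i=O(\varrho)$, so the corresponding $z'$ satisfies $z'-z=O(\varrho)$. This gives a point of $U_w$ within $O(\varrho)$ of $u$.
\end{proof}

\begin{algorithm}[t]
\caption{Distributed anchored averaging}\label{alg}
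\textbf{Initialization}: $y_i^0=r_i^0\in K_i$ and $p_i^0=0$.\\
\textbf{Iteration} $k\ge0$: agent $i$ computes
\begin{align*}
v_i^k&=\proj_{K_i}(r_i^k-p_i^k)-y_i^k,\qquad q_i^k=(v_i^k,\,y_i^k-r_i^k),\\
\gamma_i^k&=\min\{h_k,\,1+\rho_k/\|q_i^k\|\}\quad(\gamma_i^k=h_k\text{ if }q^k_i=0),\\
u_i^{k+1}&=y_i^k+\gamma_i^kv_i^k.
\end{align*}
It plays the action $x_i^{k+1}$ contained in $u_i^{k+1}$, exchanges $(z_i^{k+1},\lambda_i^{k+1})$ with its neighbors, and sets
\begin{align*}
(y_i^{k+1},r_i^{k+1})&=(y_i^k,r_i^k)+\gamma_i^kq_i^k/(k+1),\\
p_i^{k+1}&=p_i^k+\big(\hat A_i(u^{k+1},\xi^{k+1})-p_i^k\big)/(k+1).
\end{align*}
\end{algorithm}

Algorithm~\ref{alg} uses two fixed sequences. Let $h_0=1$, let $h_k=1+\lfloor\log_2k\rfloor$ for $k\ge1$, and set
\[
\rho_k=\begin{cases}\rho/h_k&\text{if }\lfloor\log_2h_k\rfloor\text{ is even},\\ \rho/h_k^3&\text{if }\lfloor\log_2h_k\rfloor\text{ is odd}.\end{cases}
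\]
We call the maximal intervals of these two kinds \emph{wide} and \emph{narrow} phases. Since $1\le\gamma_i^k\le k+1$, the vectors $y^k$ and $r^k$ stay in $K$. For $k\ge1$,
\[
y^k=\tfrac1k\textstyle\sum_{j\le k}u^j,\qquad p^k=\tfrac1k\sum_{j\le k}\hat A(u^j,\xi^j).
\]
In particular, the $x$-block of $y^k$ is the average action $\bar x^k\in\Omega$. Moreover,
\begin{equation}\label{eq:clip}
\gamma_i^kq_i^k=q_i^k+\proj_{\{\|\cdot\|\le\rho_k\}}\big((h_k-1)q_i^k\big).
\end{equation}
Hence $u_i^{k+1}$ is within $\rho_k$ of $\proj_{K_i}(r_i^k-p_i^k)$. All evaluations take place in the product $K^\rho$ of the closed $\rho$-neighborhoods of the $K_i$.

The design rests on the fact that $p^k$ is, to first order, the SAA operator evaluated at $y^k$. With gain $h_k\to\infty$, the pair $(y^k,r^k)$ solves the SAA problem faster than that problem changes. The saturation in \eqref{eq:clip} makes the extra gain negligible away from equilibrium, which preserves consistency. The alternating phases let all agents leave saturation without further communication.

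\begin{remark}
Feedback from averaged actions and observations goes back to Bather's scheme \cite{sw}. Extrapolating the query point so that old samples remain valid is the gradient transport of \cite{igt}. The anchor $r$ is adapted from the Heavy Anchor dynamics \cite{gp}, and the function $\Gamma$ below is the Fenchel coupling of dual averaging \cite{mz}. The proof of Theorem~\ref{th1} uses the ODE method \cite{ben}.\fin
\end{remark}

\subsection{Convergence analysis}
For $u^*\in U_w$, define
\[
\Gamma(\theta)=\tfrac12\|\theta-u^*\|^2-\tfrac12\dist(\theta,K)^2\ge0 .
\]
With $u=\proj_K(\theta)$, we have $\nabla\Gamma(\theta)=u-u^*$, and $\Gamma(\theta)=0$ if $u=u^*$. The projection gives $\ip{\theta-u}{u-u^*}\ge0$, and monotonicity gives $\ip{A(u)+w}{u-u^*}\ge0$. Therefore, for every $y$,
\begin{multline}\label{eq:key}
\ip{u-u^*}{y-\theta-A(u)-w}\\+\ip{y-u^*}{u-y}\le-\|u-y\|^2 .
\end{multline}

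\begin{theorem}\label{th1}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold, with any $\rho\ge0$. Then a.s.\ $\dist(y^k,U_0)\to0$, and $u^k-y^k$, $r^k-y^k$ and $p^k-A(y^k)$ tend to zero. In particular, $\dist(x^k,\mc X^*)\to0$ and $\dist(\bar x^k,\mc X^*)\to0$ a.s.\fin
\end{theorem}
\begin{proof}
\emph{Step 1: limit dynamics.} Let $\omega_\delta(\xi)$ be the modulus of continuity of $\hat A(\cdot,\xi)$ on $K^\rho$. By dominated convergence, $\EE\omega_\delta\to0$ as $\delta\to0$. Fix a sample path on which Birkhoff's theorem holds for $\|\hat A(\cdot,\xi)\|_\infty$, for $\omega_\delta$ with $\delta$ rational, and for $\hat A(u,\xi)$ with $u$ in a countable dense set. On this path it then holds for every $u\in K^\rho$.

The sequence $p^k$ is bounded, and $\|p^{k'}-p^k\|\le C\log(k'/k)+o(1)$ for $k'\ge k\to\infty$. By \eqref{eq:clip}, the same bound holds for $y^k$ and $r^k$. Take any $k_n\to\infty$. By the Arzel\`a--Ascoli argument, along a subsequence, the iterates with index $\lfloor k_ne^t\rfloor$ converge locally uniformly in $t\in\RR$ to bounded Lipschitz functions $y,r,p$. Since $\rho_k\to0$, the query points converge to $u=\proj_K(r-p)$. We claim that
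\begin{equation}\label{eq:ode}
\dot y=u-y,\qquad\dot r=y-r,\qquad\dot p=A(u)-p .
\end{equation}
The first two equations follow by summing the updates. For the third, when $s<t$,
\[
e^tp(t)-e^sp(s)=\lim_n\frac1{k_n}\sum_{k_ne^s<j\le k_ne^t}\hat A(u^j,\xi^j).
\]
Divide $[s,t]$ into finitely many intervals on which $u$ varies by less than $\delta/2$. On each, replace $u^j$ by the value of $u$ at the left endpoint. The limit changes by at most $(e^t-e^s)\EE\omega_\delta$. By Birkhoff's theorem, it becomes a Riemann--Stieltjes sum for $\int_s^tA(u(\tau))e^\tau d\tau$. Letting $\delta\to0$ proves the claim.

\emph{Step 2: the limit is constant.} With $\theta=r-p$, we have $\dot\theta=y-\theta-A(u)$. For each $u^*\in U_0$, \eqref{eq:key} shows that the bounded function $E=\Gamma(\theta)+\frac12\|y-u^*\|^2$ satisfies $\dot E\le-\|\dot y\|^2$. So the Lipschitz function $\dot y=u-y$ is square integrable on $\RR$, and it tends to zero as $t\to-\infty$.

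Choose $t_n\to-\infty$ such that $y(t_n)$ converges, and call the limit $u^*$. Then $y(t_n-s)$ and $u(t_n-s)$ tend to $u^*$ for every $s\ge0$. Boundedness and \eqref{eq:ode} give
\[
(r(t),p(t))=\int_0^\infty e^{-s}\big(y(t-s),A(u(t-s))\big)\,ds .
\]
Hence $\theta(t_n)\to u^*-A(u^*)$, and the projection of this limit is $u^*$. So $u^*\in U_0$, and for this $u^*$ we have $E(t_n)\to0$. Since $E$ is nonnegative and nonincreasing, $E\equiv0$. It follows that $y\equiv u\equiv r\equiv u^*$ and $p\equiv A(u^*)$.

Evaluating at $t=0$ proves the first claims, because $(k_n)$ was arbitrary. Lemma~\ref{l1}(i) gives the last one.
\end{proof}

For the rates we need two lemmas. Under Assumption~\ref{a3}, the Jacobians of $\hat A(\cdot,\xi)$ and $A$ are bounded by some $\ell$ and are $\ell$-Lipschitz on $K^\rho$. For $\zeta=(y,r)\in K^2$ and any vector $w$, let
\[
Q_w(\zeta)=\big(\proj_K(r-A(y)-w)-y,\ y-r\big).
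\]
This map is Lipschitz in $\zeta$ and $1$-Lipschitz in $w$. With $\zeta^k=(y^k,r^k)$ and $e^k=p^k-A(y^k)$, we have $q^k=Q_{e^k}(\zeta^k)$. Let $D_w(\zeta)$ be the distance from $\zeta$ to $\{(u,u):u\in U_w\}$.

\begin{lemma}[Local contraction]\label{l2}
Let Assumptions \ref{a1}--\ref{a5} hold. There are deterministic $c,C,\delta>0$ and functions $V_w$, $w\in\mc W$, such that $cD_w^2\le V_w\le CD_w^2$ and the following holds. If $D_0(\zeta)\le\delta$, then
\begin{equation}\label{eq:DQ}
D_w(\zeta)\le C\|Q_w(\zeta)\|\le C^2(D_0(\zeta)+\|w\|).
\end{equation}
If also $0<\alpha\le\delta$ and $\zeta^+=\zeta+\alpha(Q_w(\zeta)+f)\in K^2$, then
\begin{equation}\label{eq:con}
V_w(\zeta^+)\le(1-c\alpha)V_w(\zeta)+C\alpha\|f\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $Q_w(\zeta)=(v,d)$, $\theta=r-A(y)-w$ and $u=\proj_K(\theta)=y+v$. The residual of Lemma~\ref{l1}(ii) at $y$ is at most $\|v\|+\|d\|$, which gives the first inequality in \eqref{eq:DQ}. The second holds because $Q_0$ vanishes where $D_0$ does.

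For $u^*\in U_w$ and $\zeta^*=(u^*,u^*)$, set
\[
E(\zeta)=\Gamma(\theta)+\tfrac12\|y-u^*\|^2+\tfrac12\|y-r\|^2 .
\]
Its gradient is Lipschitz on $K^2$, uniformly in $w$ and $u^*$. Both $E$ and $\nabla E$ vanish at $\zeta^*$. Hence $\frac16\|\zeta-\zeta^*\|^2\le E(\zeta)\le C\|\zeta-\zeta^*\|^2$. Define $V_w$ as the minimum of $E$ over $u^*\in U_w$, and take a minimizer at $\zeta$. Then $\|\zeta-\zeta^*\|$, $\|u-u^*\|$ and $\|\nabla E(\zeta)\|$ are at most $C\|Q_w(\zeta)\|$. By \eqref{eq:DQ}, we can shrink $\delta$ and $\mc W$ so that $\ell\|u-u^*\|\le1/2$.

Now
\begin{align*}
\ip{\nabla E}{Q_w}={}&\ip{u-u^*}{d-\nabla A(y)v}\\&+\ip{y-u^*}{v}+\ip{d}{v-d}.
\end{align*}
Since $d=y-\theta-A(y)-w$, the vector $d-\nabla A(y)v$ differs from $y-\theta-A(u)-w$ by at most $\ell\|v\|^2/2$. By \eqref{eq:key},
\[
\ip{\nabla E}{Q_w}\le-\tfrac34\|v\|^2+\tfrac12\|v\|^2-\tfrac12\|d\|^2\le-\tfrac14\|Q_w\|^2 .
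\]
For small $\alpha$, Taylor's and Young's inequalities give $E(\zeta^+)\le E(\zeta)-\frac\alpha8\|Q_w\|^2+C\alpha\|f\|^2$. This proves \eqref{eq:con}, because $V_w(\zeta^+)\le E(\zeta^+)$ and $\|Q_w(\zeta)\|^2\ge cV_w(\zeta)$.
\end{proof}

The second lemma compares $p^k$ with the SAA operator. Define $\Delta^k=(k+1)(\zeta^{k+1}-\zeta^k)$. Its $y$-block is $s^{k+1}=u^{k+1}-y^k$. Let
\[
\chi^k=e^k-\frac{S_k(y^k)}k,\quad T_k=\frac1k\sum_{j\le k}\|s^j\|^2,\quad a=\frac{1-H}5 .
\]

\begin{lemma}[Transport of past samples]\label{l3}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a5}, the following hold a.s. For every $\varepsilon>0$,
\begin{equation}\label{eq:S}
\|S_k\|_\infty=O(k^{H+\varepsilon}),\quad\|\nabla S_k\|_\infty=O(k^{\frac{1+H}2+\varepsilon}).
\end{equation}
For every $b\in[0,1)$ such that $\Delta^k=O(k^{-b})$,
\begin{equation}\label{eq:chi}
\|\chi^k\|\le\ell T_k+O\big(k^{-b-a}+k^{2H/3-1}\big).
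\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: bounds on the data.} If $G$ is a sum of at most $\nu$ functions $Z_j$, then
\begin{equation}\label{eq:int}
\|\nabla G\|_\infty\le C(\|G\|_\infty/\tau+\nu\tau),\qquad0<\tau\le1 .
\end{equation}
Indeed, fix $x\in\Omega^\rho$ and a unit vector $\iota$. The points $x+\tau(\tilde x-x)$ and $x+\tau(\tilde x+\rho\iota-x)$ lie in $\Omega^\rho$. The difference of the values of $G$ at these points is $\tau\rho\nabla G(x)\iota+O(\nu\tau^2)$.

For $n=2^l$, divide $(n,2n]$ into blocks $B=(i,i+\nu]$ of length $\nu=2^{\lfloor l/2\rfloor}$. Let $M_B=\max_{j\in B}\|S_j-S_i\|_\infty$, and define $M'_B$ in the same way with Jacobians. Stationarity and \eqref{eq:H} give $\EE M_B\le C\nu^H$. Markov's inequality and the Borel--Cantelli lemma over $l$ give the first bound in \eqref{eq:S}, and also
\begin{equation}\label{eq:M}
\textstyle\sum_BM_B=O(n^{1+\varepsilon}\nu^{H-1}).
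\end{equation}
Using \eqref{eq:int} with $\tau=\nu^{(H-1)/2}$, we obtain
\begin{equation}\label{eq:M2}
\textstyle\sum_BM'_B=O(n^{1+\varepsilon}\nu^{(H-1)/2}).
\end{equation}
The same choice with $k$ in place of $\nu$ gives the second bound in \eqref{eq:S}. The rest of the proof is pathwise.

\emph{Step 2: increments of $\chi^k$.} Let $A_k=A+S_k/k$, so that $\chi^k=p^k-A_k(y^k)$. We have
\begin{multline*}
k\chi^k-(k-1)\chi^{k-1}=\hat A(u^k,\xi^k)-\hat A(y^{k-1},\xi^k)\\-k\big(A_k(y^k)-A_k(y^{k-1})\big).
\end{multline*}
Since $y^k-y^{k-1}=s^k/k$, the right side has norm at most $2\ell\|s^k\|$. Thus $\chi^k=O(k^{-b})$ and $\chi^k-\chi^{k-1}=O(k^{-1-b})$. By Taylor's formula, the right side is also within $\ell\|s^k\|^2$ of
\begin{equation}\label{eq:lin}
\nabla Z_k(y^{k-1})s^k-\tfrac1k\nabla S_k(y^{k-1})s^k .
\end{equation}
The second term is $O(k^{-b-a})$ by \eqref{eq:S}.

\emph{Step 3: summing the first term.} Let $B=(i,i+\nu]$ and $i\le j<i+\nu$. Then $\zeta^j-\zeta^i$ and $\chi^j-\chi^i$ are $O(\nu n^{-1-b})$. Since $p^j=A_j(y^j)+\chi^j$, we obtain $\|q^j-q^i\|\le C\beta_B$, where
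\[
\beta_B=\nu n^{-1-b}+M_B/n+\nu n^{H-2+\varepsilon}.
\]
The numbers $h_j$ and $\rho_j$ are constant for $n\le j<2n$. By \eqref{eq:clip}, $\|s^{j+1}-s^{i+1}\|\le Ch_n\beta_B$.

Replace $y^{j-1}$ and $s^j$ by $y^i$ and $s^{i+1}$ throughout $B$. This shows that the sum of $\nabla Z_j(y^{j-1})s^j$ over any initial segment of $B$ has norm at most $C(n^{-b}M_B'+\nu h_n\beta_B)$. By \eqref{eq:M} and \eqref{eq:M2}, the sum over any initial segment of $(n,2n]$ is therefore at most a constant times
\[
n^{1-b+\varepsilon}\nu^{\frac{H-1}2}+h_n\big(\nu n^{-b}+n^\varepsilon\nu^H+\nu n^{H-1+\varepsilon}\big).
\]
As $\nu$ has order $\sqrt n$, this is $O(n^{1-b-a}+n^{2H/3})$ for small $\varepsilon$. Summing \eqref{eq:lin} over the dyadic intervals up to $k$ and dividing by $k$ proves \eqref{eq:chi}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a5} hold.
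\begin{enumerate}
\item[(i)] There is a random $x^\infty\in\mc X^*$ such that a.s., for every $b<1-H$,
\[
\|x^k-x^\infty\|+\|\bar x^k-x^\infty\|=O(k^{-b}).
\]
\item[(ii)] If the equilibrium is regular, then
\begin{equation}\label{eq:main}
\bar x^k=\sigma\big(S_k(x^*)/k\big)+o_\PP(k^{H-1}),
\end{equation}
and $\bar x^k-\hat x^k=o_\PP(k^{H-1})$ for every measurable choice of SAA solutions $\hat x^k$.\fin
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a path on which Theorem~\ref{th1} and Lemma~\ref{l3} hold. In Steps 1--3, constants may depend on the path and $k$ is large. Write $V^k=V_0(\zeta^k)$. By Theorem~\ref{th1}, $V^k$, $\Delta^k$ and $T_k$ tend to zero. Lemma~\ref{l3} with $b=0$ gives the first of the bounds
\begin{equation}\label{eq:e}
\|e^k\|^2\le C(k^{-2a}+T_k^2),\quad\|q^k\|^2\le C(V^k+\|e^k\|^2),
\end{equation}
and the second follows from $q^k=Q_{e^k}(\zeta^k)$. We also use
\begin{equation}\label{eq:T}
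(k+1)(T_{k+1}-T_k)=\|s^{k+1}\|^2-T_k .
\end{equation}

\emph{Step 1: the error after a narrow phase.} By \eqref{eq:clip}, we can apply \eqref{eq:con} with $w=0$, $\alpha=1/(k+1)$ and $\|f\|\le\|e^k\|+\sqrt N\rho_k$. Also $\|s^{k+1}\|^2\le C(V^k+\|e^k\|^2+\rho_k^2)$. Let $X_k=V^k+\vartheta T_k$, with a small fixed $\vartheta>0$. Since $T_k^2=o(T_k)$ and $k^{-a}=o(\rho_k)$, \eqref{eq:e} and \eqref{eq:T} give
\[
(k+1)(X_{k+1}-X_k)\le-cX_k+C\rho_k^2 .
\]
Let $n$ be the first index of a late wide phase. The preceding narrow phase starts before $\sqrt n$, and in it $\rho_k\le8\rho h_n^{-3}$. Hence
\begin{equation}\label{eq:X}
X_n\le Ch_n^{-6},
\end{equation}
with $C$ independent of $n$.

\emph{Step 2: saturation ends.} Let $Y_k=V^k+\vartheta T_k/h_k$, and suppose that
\begin{equation}\label{eq:good}
Y_k\le\rho_k^2h_k^{-3}.
\end{equation}
Then $T_k\le Ch_k^{-4}$ and $T_k^2\le Y_k$. By \eqref{eq:e}, $h_k\|q^k\|\le\rho_k$, so $\gamma_i^k=h_k$ for all $i$. Whenever all gains equal $h_k$, \eqref{eq:con} with $\alpha_k=h_k/(k+1)$ gives
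\begin{equation}\label{eq:high}
V^{k+1}\le(1-c\alpha_k)V^k+C\alpha_k\|e^k\|^2 ,
\end{equation}
and $\|s^{k+1}\|\le h_k\|q^k\|$. Since $h_k$ is nondecreasing and $\vartheta$ is small, \eqref{eq:e} and \eqref{eq:T} yield
\begin{multline*}
(k+1)(Y_{k+1}-Y_k)\\\le-ch_kV^k-\vartheta T_k/h_k+Ch_k(k^{-2a}+T_k^2).
\end{multline*}
Here $h_kT_k^2=o(T_k/h_k)$. The right side is thus at most $-cY_k+k^{-a}$, and we may take $c<a$.

Start at the index $n$ of Step 1. If \eqref{eq:good} holds at $n,\dots,k-1$, this recursion and \eqref{eq:X} give
\begin{equation}\label{eq:Y}
Y_k\le Ch_n^{-6}(n/k)^c,
\end{equation}
with $C$ independent of $n$ and $k$. For large $n$, \eqref{eq:Y} implies \eqref{eq:good} at $k$. Indeed, if $h_k<2h_n$, then $k$ is still in the wide phase, and the threshold in \eqref{eq:good} is $\rho^2h_k^{-5}$. If $h_k\ge2h_n$, then $n/k\le2^{-h_k/2}$, while the threshold is at least $\rho^2h_k^{-9}$.

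By induction, \eqref{eq:high} and \eqref{eq:Y} hold for all $k\ge n$. In particular, $\Delta^k=h_kq^k=O(k^{-b})$ for some $b>0$.

\emph{Step 3: the exponent.} Suppose that $\Delta^k=O(k^{-b})$ with $0<b<1-H$. Then $T_k=O(k^{-\min\{2b,1\}}\log k)$. By Lemma~\ref{l3}, $e^k=O(k^{-b'})$ for every
\[
b'<\min\{1-H,\ b+a,\ 2b\}.
\]
Since $k\alpha_k\to\infty$, a large multiple of $k^{-2b'}$ is a supersolution of \eqref{eq:high}. So $V^k=O(k^{-2b'})$ and $\Delta^k=O(h_kk^{-b'})$. Repeating this argument, we get $\Delta^k=O(k^{-b})$ for every $b<1-H$.

The increments $\Delta^k/(k+1)$ are therefore summable, with tails $O(k^{-b})$. Together with Theorem~\ref{th1} and $u^{k+1}=y^k+s^{k+1}$, this proves (i). Taking $b$ close to $1-H$ in \eqref{eq:chi} also gives $\chi^k=o(k^{H-1})$.

\emph{Step 4: tracking the tilted equilibrium.} Assume regularity, and let $w_k=S_k(x^*)/k$. By (i) and \eqref{eq:S}, a.s.
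\[
\|e^k-w_k\|\le\|\chi^k\|+\tfrac1k\|\nabla S_k\|_\infty\|\bar x^k-x^*\|=o(k^{H-1}).
\]
Fix $\eta\in(0,1/2)$, and let $I_k$ be the set of integers in $[(1-\eta)k,k]$. For large $k$ we have $w_k\in\mc W$. Apply \eqref{eq:con} along $I_k$ with the fixed tilt $w=w_k$, steps $\alpha_j$, and $\|f\|\le\|e^j-w_k\|$. By \eqref{eq:DQ}, the initial value of $V_{w_k}$ is $O(k^{-2b})$ for every $b<1-H$. The steps sum to at least $c\eta\log k$, so this initial value contributes $o(k^{2H-2})$ at time $k$. By Lemma~\ref{l1}(i), every point of $U_{w_k}$ has $x$-block $\sigma(w_k)$. Hence a.s.
\[
\|\bar x^k-\sigma(w_k)\|\le C\max_{j\in I_k}\|w_j-w_k\|+o(k^{H-1}),
\]
where $C$ is deterministic and independent of $\eta$.

For $j\in I_k$,
\[
\|w_j-w_k\|\le\tfrac2k\big(\|S_k-S_j\|_\infty+\eta\|S_k\|_\infty\big).
\]
By stationarity and \eqref{eq:H}, the expected maximum over $I_k$ is at most $C\eta^Hk^{H-1}$. Apply Markov's inequality, let $k\to\infty$, and then let $\eta\to0$. This proves \eqref{eq:main}.

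Finally, any SAA solution satisfies $\hat x^k=\sigma(S_k(\hat x^k)/k)$ for large $k$. Using the Lipschitz property of $\sigma$ twice, and then \eqref{eq:S}, we get a.s.
\[
\|\hat x^k-\sigma(w_k)\|\le\kappa^2k^{-2}\|\nabla S_k\|_\infty\|S_k\|_\infty=o(k^{H-1}).
\]
This completes the proof of (ii).
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th2}(ii), suppose that $k^{-H}S_k(x^*)\Rightarrow W$ and that $\sigma$ is directionally differentiable at $0$. Then
\[
k^{1-H}(\bar x^k-x^*)\Rightarrow\sigma'(0;W).
\]
In particular, let the data be i.i.d.\ with finite covariance $\Sigma=\mathrm{Cov}\,\hat F(x^*,\xi^1)$, and let $\sigma$ be differentiable at $0$. Then $\sqrt k(\bar x^k-x^*)$ is asymptotically centered normal, with covariance $\nabla\sigma(0)\Sigma\nabla\sigma(0)^\top$.\fin
\end{corollary}
\begin{proof}
Since $\sigma$ is Lipschitz, $(\sigma(tw)-x^*)/t\to\sigma'(0;w)$ as $t\downarrow0$, uniformly for $w$ in compact sets. Combine this with \eqref{eq:main} and the continuous mapping theorem.
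\end{proof}

This covariance is the one in the local asymptotic minimax lower bounds of \cite{dr,ddj}. Under the hypotheses of those bounds, Algorithm~\ref{alg} thus has the optimal limit law among all estimators, including centralized ones that store every sample.

\subsection{Discussion on the selection of an equilibrium}
Theorem~\ref{th1} gives convergence to the equilibrium set, whereas the result of \cite{ff} for independent data gives convergence to a point. This difference cannot be removed. Consider one agent with $\Omega=[-1,1]$, cost $\xi x$ and the vacuous constraint $g\equiv-1$. An \emph{algorithm} is now any sequence of measurable functions $x^k\in\Omega$ of $\xi^1,\dots,\xi^k$ and of an independent random seed.

\begin{theorem}\label{th3}
Suppose that an algorithm satisfies $\dist(x^k,\mc X^*)\to0$ in probability for every stationary ergodic process with values in $\{-1,0,1\}$. Then, for one such process, $\liminf_kx^k=-1$ and $\limsup_kx^k=1$ a.s.\fin
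\end{theorem}
\begin{proof}
We use a diagonal construction of the kind familiar from ergodic theory \cite{ow}. Let $m_0=0$ and $m_j=(-1/2)^j$ for $j\ge1$. Define $\pi_j\in(0,1)$ by
\[
m_j=(1-\pi_j)m_{j-1}+(-1)^j\pi_j ,
\]
so that $\pi_j\le3\cdot2^{-j}$. Start with the process $\xi_{(0)}\equiv0$ and with $n_0=1$.

At stage $j$, take a stationary two-state Markov chain $(b_j^k)_k$, independent of the earlier chains and of the seed. At each time it is redrawn from the Bernoulli$(\pi_j)$ law with probability $2^{-j}/n_{j-1}$, and otherwise it keeps its value. Set $\xi^k_{(j)}=(-1)^j$ if $b_j^k=1$, and $\xi^k_{(j)}=\xi^k_{(j-1)}$ otherwise.

Finite and countable products of independent mixing processes are mixing. So $\xi_{(j)}$ is stationary and ergodic. Its mean is $m_j$, and its unique equilibrium is $(-1)^{j+1}$. Choose $n_j>n_{j-1}$ such that, on the data $\xi_{(j)}$,
\[
\PP\big(|x^{n_j}-(-1)^{j+1}|>2^{-j}\big)\le2^{-j}.
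\]

The chain $b_j$ visits $1$ by time $n_{j-1}$ with probability at most $4\cdot2^{-j}$. By the Borel--Cantelli lemma, the limit $\xi^k=\lim_j\xi^k_{(j)}$ exists a.s.\ and agrees with $\xi_{(j)}$ up to time $n_j$ for all large $j$. It is a fixed function of $(b_j^k)_{j\ge1}$, so it is stationary and ergodic. A second application of the Borel--Cantelli lemma shows that $x^{n_j}-(-1)^{j+1}\to0$ a.s.\ on the data $\xi$.
\end{proof}

This game is affine and polyhedral. Projecting $x^k$ onto $\Omega$ if necessary, we see that the averaging rate \eqref{eq:H} cannot simply be dropped from Theorem~\ref{th2}(i).

\begin{remark}
With $\rho=0$, all actions satisfy the local constraints and Theorem~\ref{th1} applies. Theorem~\ref{th2} needs a positive margin, which may be arbitrarily small. The coupling constraints are met asymptotically in both cases. Our bounds are asymptotic, and we claim no rate without Assumption~\ref{a4}. In particular, we do not improve the worst-case residual bounds of \cite{ka,al}.\fin
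\end{remark}

\section{Analytical examples}\label{sec:ex}
\paragraph{Persistent demand} Let $\Omega=[-1,1]$ and $\hat F(x,\xi)=x-\xi$. The Tikhonov scheme reads
\[
x^{k+1}=\proj_\Omega\big(x^k-\alpha_k(x^k-\xi^k+\epsilon_kx^k)\big),
\]
where $\epsilon_k\to0$ and, as in \cite{ff}, $\alpha_k$ has order $k^{-a_0}$ with $0<a_0<1$. Choose $a_1\in(a_0,1)$. Let $\xi^k$ be constant on the intervals of a stationary renewal process, with independent fair signs $\pm1$ and lengths satisfying $\PP(R\ge t)=t^{-1/a_1}$ for integers $t\ge1$. Since $\EE R<\infty$, this process is well defined and ergodic. The unique equilibrium is $0$.

By the second Borel--Cantelli lemma, the $n$th interval has length at least $n^{a_1}$ infinitely often. It starts at a time of order $n$, so the steps on it sum to at least $cn^{a_1-a_0}\to\infty$. On an interval with sign $\xi$, for large $k$,
\[
|x^{k+1}-\xi|\le(1-\alpha_k)|x^k-\xi|+\alpha_k\epsilon_k .
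\]
Hence $\limsup_k|x^k|=1$ a.s., although the game is strongly monotone. Algorithm~\ref{alg} converges to $0$ by Theorem~\ref{th1}.

\paragraph{A rotation and a cap that just binds} Take four scalar agents, $\Omega=[-1,1]^4$, the shared constraint $x_3+x_4\le0$, and
\[
\hat F(x,\xi)=(x_2,\,-x_1,\,x_3,\,x_4)+\xi,
\]
with i.i.d.\ standard normal vectors $\xi^k$. The equilibrium is $0$. The Jacobian has the eigenvalues $\pm\mathrm i$, and the constraint is active with a zero multiplier. Each of these features puts the example outside the scope of \cite{dr,ddj}.

The KKT system is nevertheless strongly regular. If $P$ is the half-plane $\{x_3+x_4\le0\}$, then for small $w$
\[
\sigma(w)=\big(w_2,\,-w_1,\,\proj_P(-w_3,-w_4)\big).
\]
By Corollary~\ref{cor}, $\sqrt k\,\bar x^k\Rightarrow(W_1,W_2,\proj_P(W_3,W_4))$ with $W$ standard normal. This is the non-Gaussian limit law of SAA. It puts mass $1/2$ on the boundary of the shared constraint.

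\section{Conclusion}
In monotone SGNEPs with compact action sets and a known dual bound, one distributed single-sample recursion is consistent under stationary ergodic data with continuous, integrable sample maps. With smooth samples, a polynomial averaging rate and a regular equilibrium, it is also equivalent to first order to solving the game built from all past data. Convergence to a single equilibrium needs more than ergodicity, for any algorithm. It remains open whether a recursion of this kind can match SAA at degenerate equilibria while keeping every tested action feasible.

\end{document}
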